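# A Classification of the Constraints for Which Three Nondegeneracy Conditions for Semidefinite Programs Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a solution of a semidefinite program, the AHO- and KN-nondegeneracy conditions are equivalent, whereas KSS-nondegeneracy requires strict complementarity in addition. We determine all constraint matrices for which the three conditions agree for every right-hand side and every objective function. These are also exactly the constraints for which the optimal rank is the same for almost all solvable data. Up to an exchange of the primal and the dual program, they form three families, each described by one or two subspaces of $\mathbb C^n$. As a by-product, we classify the algebraically dependent systems of at most five complex quadratic forms.

**Key Words.** Semidefinite programs, Nondegeneracy, Strict complementarity, Optimal rank, Spaces of quadratic forms.

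## 1 Introduction

Consider the semidefinite program
$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0$$
in the space $\mathcal S^n$ of symmetric $n\times n$ matrices. By a *solution* we mean a triple $(X,\lambda,S)$ with
$$\sum_{i=1}^m\lambda_iA_i+S=C,\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\ S\succeq0,\ XS=0.\tag{1}$$
Flegel and Kanzow [10] compared the nondegeneracy conditions of Kojima, Shida, and Shindoh (KSS) [13], of Alizadeh, Haeberly, and Overton (AHO) [1], and of Kanzow and Nagel (KN) [12]. They proved that AHO and KN are equivalent, and that KSS amounts to AHO together with strict complementarity. Chan and Sun [7] later identified AHO with strong regularity.

In linear programming there is no such gap, because primal and dual nondegeneracy force strict complementarity. An example in [1] shows that the gap can occur for semidefinite programs. This suggests the following question: *for which matrices $A_1,\dots,A_m$ do the three conditions coincide for all data $(b,C)$?*

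For generic matrices $A_i$, the answer can be read off from the rank inequalities of [1, 15]; see also [2, 14]. For structured constraints, de Carli Silva and Tunçel [8] study the failure of strict complementarity over elliptopes, and Pataki [16] gives a normal form for an individual program without a strictly complementary solution. These results do not decide our question, which allows strict complementarity to fail as long as it fails only at degenerate solutions. We answer it for all $n$, all $m$, and all constraint matrices.

Section 2 collects the tools. In Section 3 we reduce the question to the case of equality in an inequality for a space of symmetric matrices and its orthogonal complement. We also describe three families for which equality holds. They include the constraints of the semidefinite formulations of the nuclear norm and of the Bures–Wasserstein distance.

The main work is to prove that there are no other examples. This is done in Sections 4 and 5, and the resulting classification is Theorem 6.1. One special case, Corollary 6.2, describes when five quadratic forms are algebraically dependent. For four forms, this follows from the classification of quadratic maps of Jacobian rank three by de Bondt and Sun [5]. We are not aware of an earlier result for five.

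Throughout, $X\bullet Y=\operatorname{trace}(XY)$, $t(k):=k(k+1)/2$, and
$$\mathcal L:=\operatorname{span}\{A_1,\dots,A_m\},\qquad\mathcal N:=\mathcal L^\perp.$$
The three conditions involve the $A_i$ only through $\mathcal L$, so we take the $A_i$ to be linearly independent. We write $u\circ v:=\frac12(uv^T+vu^T)$ and $u^2:=uu^T$. For subspaces $U,V$, the span of all $u\circ v$ with $u\in U$, $v\in V$ is $U\circ V$. Thus $\mathcal S(U):=U\circ U$ consists of the symmetric matrices with range in $U$.

## 2 Preliminaries

**Definition 2.1** A solution $(X,\lambda,S)$ of (1) is

(a) *strictly complementary* if $\operatorname{rank}X+\operatorname{rank}S=n$;

(b) *AHO-nondegenerate* if no nonzero $Y\in\mathcal L$ satisfies $YX=0$ and no nonzero $Z\in\mathcal N$ satisfies $ZS=0$;

(c) *KSS-nondegenerate* if no nonzero pair $(\Delta X,\Delta S)\in\mathcal N\times\mathcal L$ satisfies $X\Delta S+\Delta XS=0$.

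We use KN-nondegeneracy only through the following result [10, Corollary 4.5 and Theorem 5.6].

**Theorem 2.2** *A solution is KN-nondegenerate if and only if it is AHO-nondegenerate. It is KSS-nondegenerate if and only if it is AHO-nondegenerate and strictly complementary.*

**Definition 2.3** A subspace $E$ *separates* a subspace $\mathcal M\subseteq\mathcal S^n$ if no nonzero $Y\in\mathcal M$ satisfies $YE=0$. The least dimension of a separating subspace is denoted by $s(\mathcal M)$.

The number $s(\mathcal M)$ is the generic completion rank of [3, 4]. It also occurs in the theory of locally linearly dependent operators [6, 17].

The span of $k$ vectors separates $\mathcal M$ if and only if one of finitely many polynomials in these vectors is nonzero. Hence $s(\mathcal M)$ does not change under complexification, and a generic subspace of any dimension $k\ge s(\mathcal M)$ separates $\mathcal M$.

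Except when we speak of solutions of (1), we therefore work over $\mathbb C$. Orthogonality refers to the bilinear forms $x^Ty$ and $X\bullet Y$, and $(\mathcal L,\mathcal N)$ may be any pair of complex subspaces with $\mathcal N=\mathcal L^\perp$. A change of coordinates replaces this pair by $(P^T\mathcal LP,P^{-1}\mathcal NP^{-T})$.

For a subspace $F$, put $\mathcal M[F]:=\mathcal M\cap\mathcal S(F)$. Let $\mathcal M|_F$ be the space of restrictions to $F$ of the quadratic forms in $\mathcal M$. Then $(\mathcal L|_F,\mathcal N[F])$ is again such a pair, in dimension $\dim F$. In particular,
$$\dim\mathcal L|_F+\dim\mathcal N[F]=t(\dim F).\tag{2}$$

"Generic" means outside a proper algebraic subset. The flags $E\subset F$ of given dimensions form an irreducible variety, so a generic flag can be obtained by choosing either $E$ or $F$ first.

We also use the following facts [11, Lecture 18]. Let $\Sigma\subseteq\mathbb P^{n-1}$ be irreducible of dimension $d$ and degree $e$. A generic linear space of codimension $k$ misses $\Sigma$ if $k>d$. It meets $\Sigma$ in $e$ distinct points if $k=d$, and in an irreducible variety of dimension $d-k$ and degree $e$ if $k<d$. Moreover, $\Sigma$ spans a projective space of dimension at most $d+e-1$.

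**Lemma 2.4** *Let $E\subset F$ be a generic flag and $k:=\dim F/E$. Every $Y\in\mathcal L[E^\perp]$ induces a form $\bar Y$ on $F/E$, every $X\in\mathcal N[F]$ has an image $\bar X\in\mathcal S(F/E)$, and $\bar X\bullet\bar Y=0$. If the largest rank of such a matrix $Y$ is $r$, then the largest rank of $\bar Y$ is $\min\{r,k\}$. The same holds for $X$.*

**Proof.** We have $\bar X\bullet\bar Y=X\bullet Y=0$. A quadratic form of rank $r$ has rank $\min\{r,k\}$ on a generic subspace of dimension $k$. This gives the statement on $Y$ if we choose $E$ and $Y$ before $F$. It gives the statement on $X$ if we choose $F$ and $X$ before $E$. □

The next lemma is a version of the standard first-order argument for locally linearly dependent operators, cf. [6, 17].

**Lemma 2.5** *Let $F$ be a generic subspace of a given dimension, and let $X\in\mathcal N[F]$.*

*(a) For every $R\in\mathbb C^{n\times n}$ there is a holomorphic curve $X(\theta)\in\mathcal N[(I+\theta R)F]$ with $X(0)=X$ and $X'(0)\in RX+XR^T+\mathcal S(F)$.*

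*(b) If $Y\in\mathcal L$ and $Y|_F=0$, then $YX=0$.*

**Proof.** Near $F$, the spaces $\mathcal N[F']$ have constant dimension and thus form a holomorphic vector bundle. This gives a curve $X(\theta)=(I+\theta R)\tilde X(\theta)(I+\theta R)^T$ in $\mathcal N$ with $\tilde X(\theta)\in\mathcal S(F)$ and $\tilde X(0)=X$. Differentiation yields (a). In (b), we obtain $0=Y\bullet X'(0)=2\operatorname{trace}(RXY)$ for all $R$. □

We repeatedly use the fact that the derivative of a curve of symmetric matrices of constant rank lies in $U\circ\mathbb C^n$, where $U$ is the current range.

## 3 The Tightness Condition

**Lemma 3.1** *We have $s(\mathcal L)+s(\mathcal N)\le n$.*

**Proof.** Let $k:=s(\mathcal L)$ and suppose that $s(\mathcal N)>n-k$, so that $k\ge1$. For a generic flag $E\subset F$ of dimensions $k-1$ and $k$, both $\mathcal L[E^\perp]$ and $\mathcal N[F]$ are nonzero. Lemma 2.4 then gives two nonzero scalars with product zero. □

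We call the pair $(\mathcal L,\mathcal N)$ *tight* if $s(\mathcal L)+s(\mathcal N)=n$. The following result links this notion to our question. The genericity argument in its proof is standard, cf. [1, 9].

**Theorem 3.2** *For real constraint matrices, the following statements are equivalent:*

*(a) For all $(b,C)$, the KSS-, AHO-, and KN-conditions are equivalent at every solution.*

*(b) There is an integer $p$ such that, for almost all $(b,C)$, every solution has $\operatorname{rank}X=p$.*

*(c) The pair $(\mathcal L,\mathcal N)$ is tight.*

*In this case, $p=s(\mathcal L)$.*

**Proof.** A solution is AHO-nondegenerate if and only if the range of $X$ separates $\mathcal L$ and the range of $S$ separates $\mathcal N$. Its ranks $k,l$ then satisfy
$$k\ge s(\mathcal L),\qquad l\ge s(\mathcal N),\qquad k+l\le n.\tag{3}$$
Conversely, assume (3). Choose a generic real flag $E\subseteq F$ of dimensions $k$ and $n-l$, and let $X,S$ be the orthogonal projectors onto $E$ and $F^\perp$. Then $(X,0,S)$ is an AHO-nondegenerate solution for $b_i:=A_i\bullet X$ and $C:=S$. By Theorem 2.2, (a) and (c) are equivalent.

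The pairs $X,S\succeq0$ with $XS=0$ and ranks $k,l$ are parametrized by $X-S$. They form a manifold of dimension $t(n)-t(n-k-l)$. Consider the map $(X,\lambda,S)\mapsto(b,C)$ given by (1). If $k+l<n$, its image has measure zero. If $k+l=n$, the tangent space of the manifold is given by $X\Delta S+\Delta XS=0$, so the regular points of the map are the KSS-nondegenerate solutions.

By Sard's theorem, all solutions are KSS-nondegenerate for almost all data. By the inverse function theorem, the rank of any such solution occurs on an open set of data. In view of (3), these ranks are $s(\mathcal L),\dots,n-s(\mathcal N)$. Hence (b) and (c) are equivalent. □

If $\mathcal L=0$ or $\mathcal N=0$, the pair is tight. We exclude these two cases from now on. Let $p,q$ be positive integers with $p+q=n$. By Lemma 3.1, we have $s(\mathcal L)=p$ and $s(\mathcal N)=q$ if and only if
$$\mathcal N[F]\ne0\ \text{ whenever }\dim F=p+1,\qquad\mathcal L[G]\ne0\ \text{ whenever }\dim G=q+1.\tag{4}$$
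It suffices to verify (4) for generic $F$ and $G$.

**Definition 3.3** Let $p,q\ge1$ and $p+q=n$. We distinguish the following types of pairs, where all subspaces lie in $\mathbb C^n$.

**(A)** There are subspaces $V,W$ with
$$\dim V=q-1+i,\quad\dim\mathcal L|_V<t(i),\qquad\dim W=p-1+j,\quad\dim\mathcal N|_W<t(j),$$
where $i=j=1$, or $i=j=3$, or $i=2$ and $j\ge1$.

**(B)** There is a subspace $V$ of dimension $q$ such that $\mathcal L|_V=0$ and $\dim\mathcal Nw\le q$ for all $w\in V^\perp$.

**(C)** There are distinct subspaces $V_1,V_2$ of dimension $q$ such that $V_1\circ V_2\subseteq\mathcal N$ and the map $X\mapsto(X|_{V_1^\perp},X|_{V_2^\perp})$ has rank at most one on $\mathcal N$.

The types (A′), (B′), (C′) arise by exchanging $(\mathcal L,p)$ with $(\mathcal N,q)$. The pair is *standard* if it has one of these types.

**Theorem 3.4** *A standard pair is tight, with $s(\mathcal L)=p$ and $s(\mathcal N)=q$.*

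**Proof.** By symmetry, it suffices to verify (4) for the first three types.

In type (A), $F\cap V$ contains a subspace $U$ of dimension $i$, and $\mathcal N[U]\ne0$ by (2). The same argument applies to $G\cap W$.

In type (B), $F$ contains a nonzero $v\in V$, and $v^2\in\mathcal N[F]$. Furthermore, $G$ contains nonzero vectors $w\in V^\perp$ and $\xi\in(\mathcal Nw)^\perp$, and $w\circ\xi\in\mathcal L[G]$.

In type (C), $F$ contains nonzero $v_i\in V_i$, and $v_1\circ v_2\in\mathcal N[F]$. A generic $G$ contains independent vectors $w_i\in V_i^\perp$. The two functionals $X\mapsto w_i^TXw_i$ are linearly dependent on $\mathcal N$, so a nonzero combination of $w_1^2$ and $w_2^2$ lies in $\mathcal L[G]$. □

**Example 3.5** (a) Taking $V=W=\mathbb C^n$ in (A) or (A′) shows that all constraints with $m\le2$, $m\ge t(n)-2$, or $(n,m)=(4,5)$ are tight.

(b) Prescribing a principal $p\times p$ block of $X$ gives type (A) with $i=j=1$.

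(c) Prescribing the off-diagonal $p\times q$ block with $p\le q$, as for the nuclear norm, gives type (B).

(d) Prescribing two diagonal blocks of size $p=q$, as for the Bures–Wasserstein distance, gives type (C). So does every hyperplane of this space $\mathcal L$.

(e) For the constraints $X_{ii}=b_i$ with $n\ge3$, we have $s(\mathcal L)=1$, while $\mathcal N[F]=0$ for a generic plane $F$. They are not tight.

Tightness does not guarantee that a strictly complementary solution exists. For example, take $n=3$, $A_1=I$, $A_2=e_2^2+e_1\circ e_3$, $b=(1,0)$, and $C=e_3^2$. Both the primal and the dual program are strictly feasible, but the only solution has $X=e_1^2$ and $S=e_3^2$.

## 4 The Cases of Rank One and of Rank at Least Three

In this section and the next, $(\mathcal L,\mathcal N)$ is tight, $p:=s(\mathcal L)$, and $q:=s(\mathcal N)$. The letters $E,F,G$ denote subspaces of dimensions $p-1$, $p+1$, $q+1$, respectively. We put
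$$\rho:=\max\{\operatorname{rank}X\mid X\in\mathcal N[F]\},\qquad\tau:=\max\{\operatorname{rank}Y\mid Y\in\mathcal L[G]\}$$
for generic $F$ and $G$.

Our first two lemmas show that it is enough to find one suitable subspace on which $\mathcal L$ is small. Like all results below, they remain valid with the two sides exchanged.

**Lemma 4.1** *If $\mathcal L|_V=0$ for a subspace $V$ of dimension $q$, then the pair is standard.*

**Proof.** If $\mathcal N|_{V^\perp}=0$, then (A) holds with $i=j=1$. Otherwise, a generic $w\in V^\perp$ satisfies $\mathcal Nw\not\subseteq w^\perp$.

Choose a generic $E\subseteq w^\perp$, so that $E\oplus V=w^\perp$. By (4), there is a nonzero $Y\in\mathcal L$ with $YE=0$. This form vanishes on $w^\perp$, hence $Y=w\circ\xi$ with $\xi\perp E$ and $\xi\perp\mathcal Nw$. Thus $E+\mathcal Nw\ne\mathbb C^n$, and so $E+(\mathcal Nw\cap w^\perp)\ne w^\perp$. Since $E$ is generic, this gives $\dim\mathcal Nw\le q$. The bound extends to all $w\in V^\perp$, and (B) holds. □

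**Lemma 4.2** *If $\dim\mathcal L|_V\le2$ for a subspace $V$ of dimension $q+1$, then the pair is standard.*

**Proof.** By Lemma 4.1, we may assume that the forms in $\mathcal L|_V$ have no common linear factor. Let $V$ be spanned by the first $q+1$ coordinate vectors. For $Q\in\mathcal L|_V$, $Z\in\mathbb C^{(q+1)\times(p-1)}$, and $X\in\mathcal N$, put $Y(Q,Z):=(I\ \ Z)^TQ\,(I\ \ Z)$ and
$$g_X(Q,Z):=X\bullet Y(Q,Z)=X_{11}\bullet Q+2\operatorname{trace}(X_{12}^TQZ)+X_{22}\bullet Z^TQZ.$$
Apply (4) to the row space of $(I\ \ Z)$. This shows that for every $Z$ there is a nonzero $Q$ with $Y(Q,Z)\in\mathcal L$.

If one $Q$ works for all $Z$, let $\mathcal P:=\mathbb CQ$. Otherwise, let $\mathcal P:=\mathcal L|_V$, which then has dimension two. Regard the $g_X$ as functions of $Q\in\mathcal P$ and $Z$. We claim that
$$\dim\{g_X\mid X\in\mathcal N\}<\dim\mathcal P.\tag{5}$$

This is clear in the first case. In the second, let $Q_1,Q_2$ be a basis of $\mathcal P$. For each $Z$, the vectors $(g_X(Q_1,Z),g_X(Q_2,Z))$, $X\in\mathcal N$, span at most a line. Hence there are coprime polynomials $\phi_1,\phi_2$ and polynomials $h_X$ with
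$$g_X(Q_k,Z)=h_X(Z)\phi_k(Z)\qquad(k=1,2).$$
The $\phi_k$ are not both constant, since no single $Q$ works for all $Z$.

Suppose that some $h_X$ is not constant. Then $h_X$ and one of the $\phi_k$ have degree one, and the other $\phi_k$ has degree at most one. Consequently, $X_{22}\ne0$, and the two quadratic forms $Z\mapsto X_{22}\bullet Z^TQ_kZ$ have a common linear factor. Substitute $Z=za^T$ with a fixed vector $a$ such that $a^TX_{22}a\ne0$. This gives a common linear factor of $Q_1$ and $Q_2$, a contradiction. So all $h_X$ are constant, which proves (5).

Let $W_0\subseteq\mathbb C^{q+1}$ be the sum of the ranges of the matrices in $\mathcal P$. Put $j:=\dim W_0$ and $W:=W_0\times\mathbb C^{p-1}$. The function $g_X$ depends only on $X|_W$. If $g_X=0$, then $X_{22}=0$, $X_{12}^TW_0=0$, and $X_{11}\perp\mathcal P$. The restrictions $X|_W$ of these matrices therefore form a space of dimension at most $t(j)-\dim\mathcal P$. Together with (5), this gives $\dim\mathcal N|_W<t(j)$. Thus (A) holds with $i=2$. □

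**Proposition 4.3** *If $\mathcal N[F]$ contains a matrix of rank one for generic $F$, then the pair is standard.*

**Proof.** The common zero set in $\mathbb P^{n-1}$ of the forms in $\mathcal L$ meets a generic linear space of codimension $q-1$. It therefore contains an irreducible variety $\Sigma$ of dimension $q-1$.

Suppose that $\deg\Sigma\ge3$. For a generic flag $E\subset F$, three points of $\Sigma$ lie in $F$ and have distinct images in $\mathbb P(F/E)$. Their squares span $\mathcal S(F/E)$, contrary to Lemma 2.4.

Hence $\Sigma$ is either a linear space or a quadric hypersurface in some $\mathbb P^q$. Lemma 4.1 applies in the first case and Lemma 4.2 in the second. □

The next lemma passes from a condition on derivatives to a fixed subspace.

**Lemma 4.4** *Let $\rho\ge2$. Suppose that, for generic $F$, the space $\mathcal N[F]$ is spanned by one matrix $X_F$, with range $U_F$, and that*
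$$\mathcal N\cap(U_F\circ\mathbb C^n)\subseteq\mathcal S(V_F)$$
*for a subspace $V_F$ of dimension $q-1+\rho$. Then there is a subspace $V$ of dimension $q-1+\rho$ with $\dim\mathcal L|_V<t(\rho)$.*

**Proof.** We may choose $X_F$ as a rational function of $F$. The closure $V$ of the image of $(F,\xi)\mapsto X_F\xi$ is an irreducible cone. The derivatives of this map lie in $V_F$, so $\dim V\le q-1+\rho$.

A generic $F$ has codimension $q-1$, and $V\cap F$ contains $U_F$. Hence $\dim V=q-1+\rho$. Since $\rho\ge2$, the section $V\cap F$ is irreducible and has the same degree as $V$. It must equal $U_F$, and so $V$ is a linear space.

Now $U:=V\cap F$ is a generic $\rho$-dimensional subspace of $V$, and it is the range of a matrix in $\mathcal N[V]$. Consider the pair $(\mathcal L|_V,\mathcal N[V])$. We have $s(\mathcal N[V])\ge q$, and hence $s(\mathcal L|_V)\le\rho-1$ by Lemma 3.1. Thus $U$ separates $\mathcal L|_V$. By Lemma 2.5(b), a form in $\mathcal L|_V$ that vanishes on $U$ has $U$ in its kernel and is therefore zero. Using (2), we obtain $\dim\mathcal L|_V=\dim\mathcal L|_U<t(\rho)$. □

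**Proposition 4.5** *If $\rho\ge3$ and $\tau\ge3$, then $\rho=\tau=3$, and (A) holds with $i=j=3$.*

**Proof.** Since $\tau\le q+1$, we have $q\ge2$. Let $H$ be a generic subspace of dimension $p+2$.

*Step 1: $\dim\mathcal N[H]\le5$.* Choose a generic $E\subset H$. By Lemma 2.4, some $Y\in\mathcal L[E^\perp]$ induces a nonsingular form $\bar Y$ on the three-dimensional space $H/E$. Apply Lemma 2.5(b), with the sides exchanged, to the pair $(\mathcal L|_H,\mathcal N[H])$ and the form $Y|_H$. It shows that every $X\in\mathcal N[H]$ with image zero in $\mathcal S(H/E)$ lies in $\mathcal N[E]$. But $\mathcal N[E]=0$, because $E^\perp$ separates $\mathcal N$. So $\mathcal N[H]$ embeds into the five-dimensional space $\bar Y^\perp$.

*Step 2: $\rho=3$ and $\dim\mathcal N[F]=1$.* We work in coordinates of $H$. Let $F=\xi^\perp$ be a generic hyperplane of $H$, and let $X\in\mathcal N[F]$ have rank $\rho$ and range $U$. The space
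$$\mathcal K:=\{Z\in\mathcal N[H]\mid\xi^TZ\xi=0\}$$
is a hyperplane of $\mathcal N[H]$. On $\mathcal K$, the map $Z\mapsto Z\xi$ has kernel $\mathcal N[F]$.

The curves from Lemma 2.5(a), taken within $H$, have constant rank. Their derivatives lie in $\mathcal N\cap(U\circ H)\subseteq\mathcal K$, and $X'(0)\xi=XR^T\xi$ takes every value in $U$. Therefore
$$5\ge\dim\mathcal N[H]\ge1+\rho+\dim\mathcal N[F].$$
It follows that $\rho=3$, $\mathcal N[F]=\mathbb CX$, and $\mathcal K=\mathcal N\cap(U\circ H)$. Moreover, every element of $\mathcal K$ is one of the derivatives $X'(0)$, up to a multiple of $X$.

*Step 3: $U\circ h\subseteq\mathcal N+\mathcal S(U)$ for some $h\in H\setminus F$.* Choose the coordinates so that $X=\operatorname{diag}(I_3,0)$, and identify $\xi$ with its lower block. By Step 2, the lower right blocks of the matrices in $\mathcal N[H]$ are the multiples of one matrix $B$, and $\xi^TB\xi\ne0$. Also, $M\mapsto z:=M\xi$ is a bijection from the upper right blocks $M$ of $\mathcal K$ onto $\mathbb C^3$.

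The Schur complement of the leading block of $X(\theta)$ vanishes. Its term of order $\theta^2$ gives
$$M^TM\in\mathbb CB\qquad\text{for all these }M.$$
Let $\eta^TB\xi=0$, and write $M\eta=Kz$ with a fixed $K\in\mathbb C^{3\times3}$. Then $z^TKz=0$ and $z^TK^TKz=\kappa z^Tz$ for all $z$, where $\kappa:=\eta^TB\eta/\xi^TB\xi$. So $K$ is skew-symmetric and $K^2=-\kappa I$.

A skew-symmetric matrix of order three is singular. Hence $K^2=0$ and $\operatorname{rank}K\le1$, which forces $K=0$. Consequently, $M=zh^T$ with $h:=B\xi/\xi^TB\xi$. Extending $h$ by three leading zeros proves the claim.

*Step 4.* Now choose the generic subspace $F$ first. Step 3, applied to $q-1$ generic spaces $H\supset F$, gives vectors $h_1,\dots,h_{q-1}$ that form a basis modulo $F$. Put $V_F:=U+\operatorname{span}\{h_1,\dots,h_{q-1}\}$. Every matrix in $\mathcal N\cap(U\circ\mathbb C^n)$ differs from a matrix in $\mathcal N\cap(U\circ V_F)$ by an element of $\mathcal N[F]=\mathbb CX$. Hence Lemma 4.4 provides the subspace $V$ in (A). Exchanging the sides gives $\tau=3$ and the subspace $W$. □

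## 5 The Case of Rank Two

**Lemma 5.1** *If $\rho=2$ and $\dim\mathcal N[F]\ge2$ for generic $F$, then the pair is standard.*

**Proof.** By Proposition 4.3, we may assume that $\mathcal N[F]$ contains no matrix of rank one. Take independent $X_1,X_2\in\mathcal N[F]$, and write $X_1=u\circ v$ and $U:=\operatorname{span}\{u,v\}$.

All matrices $X_1+\theta X_2$ have rank two. The terms of order $\theta$ and $\theta^2$ of their Schur complement show that $X_2=x\circ v+u\circ y$, where $x\circ y$ vanishes in $\mathcal S(\mathbb C^n/U)$. We may assume that $x\in U$ and, after changing $y$, that $X_2=u\circ y+\gamma v^2$. We have $y\notin U$, because every pencil in $\mathcal S(U)$ contains a matrix of rank one. Hence $\gamma=0$.

For generic $E\subset F$, the image of $\mathcal N[F]$ thus contains $\bar u\circ(F/E)$. Every form orthogonal to this space has $\bar u$ in its kernel. Lemma 2.4 gives $\tau=1$, and Proposition 4.3 applies with the sides exchanged. □

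**Proposition 5.2** *If $\rho=2$ and $\dim\mathcal N[F]=1$ for generic $F$, then the pair is standard.*

**Proof.** On a small connected open set $\Omega$ of generic subspaces $F$, we can write $\mathcal N[F]=\mathbb C\,u\circ v$ with holomorphic functions $u=u(F)$ and $v=v(F)$. Put $U:=\operatorname{span}\{u,v\}$ and
$$T:=\{(x,y)\in(\mathbb C^n/U)^2\mid x\circ v+u\circ y\in\mathcal N+\mathcal S(U)\}.$$
The natural map $T\to(\mathbb C^n/F)^2$ is injective, since $\dim\mathcal N[F]=1$. For every tangent vector $\partial$ of $\Omega$, the pair $(\partial u,\partial v)$ lies in $T$. By Lemma 2.5(a), these pairs take all values modulo $F$. Hence
$$T=\{(\partial u,\partial v)\bmod U\},\qquad\dim T=2(q-1).\tag{6}$$

Let $T_1,T_2\subseteq\mathbb C^n/U$ be the two projections of $T$. Both have dimension at least $q-1$. After shrinking $\Omega$, the dimensions of $T_1$, $T_2$, and $T_1+T_2$ are constant, and we may assume that $\dim T_1\le\dim T_2$. A hat denotes the preimage in $\mathbb C^n$ of a subspace of $\mathbb C^n/U$.

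*Case 1: $T_1=T_2$ has dimension $q-1$.* Lemma 4.4 applies with $V_F=\hat T_1$, and Lemma 4.2 then shows that the pair is standard.

*Case 2: $T_1\ne T_2$, and both have dimension $q-1$.* Here $T=T_1\times T_2$. Let $\partial$ be a local holomorphic vector field with $\partial u\in U$, say $\partial u=\alpha u+\beta v$. Then
$$\partial^2(u\circ v)\equiv3\beta\,\partial v\circ v+u\circ(\partial^2v+2\alpha\,\partial v)\pmod{\mathcal S(U)}.$$
Thus $\beta\,\partial v\in\hat T_1$. At each point, $\beta$ and $\partial v$ depend linearly on $\partial$, and $\partial v$ ranges over $T_2\not\subseteq T_1$. Hence $\beta=0$.

It follows that the map $F\mapsto[u]\in\mathbb P^{n-1}$ has rank $q-1$. The same holds for $[v]$. By (6), the pair $([u],[v])$ therefore fills an open subset of a product of two manifolds of dimension $q-1$. Their linear spans satisfy $V_1\circ V_2\subseteq\mathcal N$ and $\dim V_i\ge q$. Since $\mathcal N[F]$ contains $(V_1\cap F)\circ(V_2\cap F)$, both dimensions equal $q$. Moreover, $V_1\ne V_2$, because $\hat T_i=V_i+U$.

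Take $w_1\in V_1^\perp\setminus V_2^\perp$, $w_2\in V_2^\perp\setminus V_1^\perp$, and a generic $E\subseteq w_1^\perp\cap w_2^\perp$. Then $E\oplus V_i=w_i^\perp$. By (4), there is a nonzero $Y\in\mathcal L[E^\perp]$. It satisfies $x^TYy=0$ for all $x\perp w_1$ and $y\perp w_2$, so it is a combination of $w_1^2$ and $w_2^2$.

These two squares are thus always linearly dependent modulo $\mathcal L$. If $\mathcal S(V_i^\perp)\subseteq\mathcal L$ for some $i$, then Lemma 4.1 applies with the sides exchanged. Otherwise, all these squares lie on one line modulo $\mathcal L$, and (C) holds.

*Preparation for the remaining cases.* From now on $\dim T_2\ge q$, which implies $q\ge2$. For a $q$-dimensional subspace $G_0\subseteq U^\perp$, let
$$\pi:\mathbb C^n/U\to\mathbb C^n/G_0^\perp\cong\mathbb C^q$$
be the projection, and let $\pi T$ denote the image of $T$ under $\pi\times\pi$. Call $G_0$ *admissible* if $\dim\pi T=2(q-1)$ and $\pi$ has maximal rank on $T_1$ and on $T_2$. The first condition holds when $G_0\supseteq F^\perp$, so a generic $G_0$ is admissible.

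We claim that for every admissible $G_0$ there is a matrix $Y$ with
$$0\ne Y\in\mathcal L[G_0],\qquad x^TYy=0\ \text{ for all }(x,y)\in T.\tag{7}$$
Since $\pi T_2=\mathbb C^q$, the map $(x,y)\mapsto\pi(\varepsilon x+y)$ takes $T$ onto $\mathbb C^q$ for small $\varepsilon\ne0$. Choose $\eta$ with $\eta^Tu=1$ and $\eta^Tv=\varepsilon$. By (4), the space $\mathcal L$ contains a nonzero matrix
$$Y=\kappa\eta^2+\eta\circ\xi+Y_0,\qquad\xi\in G_0,\quad Y_0\in\mathcal S(G_0).$$
From $u^TYv=0$ we get $\kappa=0$, and hence $Y|_U=0$. The definition of $T$ now gives $\xi^T(\varepsilon x+y)=0$ on $T$, so $\xi=0$. Finally, differentiate the identity $u^TYv=0$ twice on $\Omega$, keeping $Y$ fixed. Since $YU=0$ at the given point, we obtain $(\partial u)^TY\partial v=0$. This proves (7).

*Case 3: $\dim T_1=q-1$ and $\dim T_2\ge q$.* For admissible $G_0$, let $w$ span $G_0\cap\hat T_1^\perp$. The space $\pi T$ is a hyperplane of $\pi T_1\times\mathbb C^q$ that projects onto both factors, so its equation involves both $x$ and $y$. Such a linear polynomial cannot divide a nonzero bilinear form. Hence the form in (7) vanishes on all of $\pi T_1\times\mathbb C^q$, and $Y$ is a multiple of $w^2$. As $G_0$ varies, $w$ runs through a dense subset of $\hat T_1^\perp$. Therefore
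$$w^2\in\mathcal L\qquad\text{for all }F\in\Omega\text{ and }w\in\hat T_1(F)^\perp.\tag{8}$$

Fix $F$. By (8), the product $(w^Tu(F'))(w^Tv(F'))$ vanishes for all $(w,F')\in\hat T_1(F)^\perp\times\Omega$. The second factor does not vanish identically, since $T_2\not\subseteq T_1$. So the first one does, and the span $V$ of all vectors $u(F')$ lies in $\hat T_1(F)$. By (6), we get $\hat T_1(F)=V+\mathbb Cv(F)$.

This space varies with $F$, because otherwise $T_2\subseteq T_1$. Hence $\dim V=q$, and the spaces $\hat T_1(F)^\perp$ form infinitely many hyperplanes of $V^\perp$. Now (8) gives $\mathcal N|_{V^\perp}=0$, and Lemma 4.1 applies with the sides exchanged.

*Case 4: $\dim T_1\ge q$.* We show in four steps that (C′) holds.

*(i) The structure of $\pi T$.* For admissible $G_0$, the space $\pi T$ has codimension two in $\mathbb C^q\times\mathbb C^q$ and projects onto both factors. So it is given by an equation $Px=P'y$ with $2\times q$ matrices $P,P'$ of rank two.

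Regard the matrix $Y$ from (7) as a form on $\mathbb C^q$. Polarization gives $x^TYy'+x'^TYy=0$ for $(x,y),(x',y')\in\pi T$. Taking $y=0$ or $x=0$, we see that $\ker P$ and $\ker P'$ lie in $\ker Y$. The rank of $Y$ is not one, since otherwise one of the two projections of $\pi T$ would lie in a hyperplane. Hence all three kernels agree.

On the two-dimensional quotient by this kernel, $\pi T$ is given by $y=Jx$ with $J$ nonsingular. The product $YJ$ is skew-symmetric, so $\operatorname{trace}J=0$. Thus $J$ has eigenvalues $\pm\mu\ne0$.

*(ii) The structure of $T$.* For $\nu\in\mathbb C$, put $H_\nu:=\{y-\nu x\mid(x,y)\in T\}$. An admissible $G_0$ meets $\hat H_\nu^\perp$ nontrivially if and only if $\nu$ is an eigenvalue of its matrix $J$.

Fix one admissible subspace, with projection $\pi$ and eigenvalues $\pm\mu$. Put $K_1:=H_\mu$ and $K_2:=H_{-\mu}$. Then $\pi K_1$ and $\pi K_2$ are distinct hyperplanes, so neither of $K_1,K_2$ contains the other.

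The subspaces $G_0$ that meet $\hat K_1^\perp$ nontrivially form an irreducible variety, in which the admissible ones are dense. By (i), the admissible ones also meet $\hat K_2^\perp$ nontrivially, and hence all of them do. If $\dim K_2\ge q$, however, a vector in $\hat K_1^\perp\setminus\hat K_2^\perp$ could be extended to a subspace $G_0$ with $G_0\cap\hat K_2^\perp=0$. Therefore $\dim K_2=q-1$, and likewise $\dim K_1=q-1$. Comparing dimensions, we find that $(x,y)\mapsto(y-\mu x,y+\mu x)$ maps $T$ onto $K_1\times K_2$.

*(iii) Two fixed subspaces.* Choosing $G_0$ holomorphically in $F$ and shrinking $\Omega$, we may take $\mu$ to be holomorphic. Put $z_1:=v-\mu u$ and $z_2:=v+\mu u$. Then $z_1^2-z_2^2$ spans $\mathcal N[F]$, and $(\partial z_1,\partial z_2)$ ranges over $K_1\times K_2$ modulo $U$. By (6),
$$\mathcal N\cap(U\circ\mathbb C^n)\subseteq z_1\circ\hat K_1+z_2\circ\hat K_2.\tag{9}$$

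Let $\partial_1,\partial_2$ be local holomorphic vector fields with $\partial_1z_2\in U$ and $\partial_2z_1=\alpha z_1+\beta z_2\in U$. The matrix
$$\tfrac12\partial_1\partial_2(z_1^2-z_2^2)=\partial_1z_1\circ\partial_2z_1+z_1\circ\partial_1\partial_2z_1-\partial_1z_2\circ\partial_2z_2-z_2\circ\partial_1\partial_2z_2$$
belongs to the left-hand side of (9). Furthermore,
$$\partial_1\partial_2z_2=\partial_2(\partial_1z_2)+[\partial_1,\partial_2]z_2\in\hat K_2.$$
Comparing the coefficients of $z_2$ in (9) gives $\beta\,\partial_1z_1\in\hat K_2$. Since $\partial_1z_1$ ranges over $K_1\not\subseteq K_2$, we get $\beta=0$. The same argument applies with the indices exchanged. As in Case 2, the pair $([z_1],[z_2])$ fills an open subset of a product of two manifolds of dimension $q-1$.

Let $\Sigma_1,\Sigma_2$ be the Zariski closures of these manifolds. The matrices $z_1^2$ and $z_2^2$ are nonzero and proportional modulo $\mathcal N$, and $[z_1],[z_2]$ vary independently. Hence
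$$\text{the squares of all points of }\Sigma_1\cup\Sigma_2\text{ lie on one line modulo }\mathcal N.\tag{10}$$
The squares of three distinct points are linearly independent. Since $\dim\mathcal N[F]=1$, a generic $F$ contains at most two points of $\Sigma_1\cup\Sigma_2$. This union therefore has dimension $q-1$ and degree at most two.

If $\Sigma_1=\Sigma_2$, its linear span would have dimension at most $q+1$, and we would get $K_1=K_2$. So $\Sigma_i=\mathbb P(V_i)$ with distinct subspaces $V_1,V_2$ of dimension $q$, and
$$\hat K_1=V_1+\mathbb Cz_2,\qquad\hat K_2=V_2+\mathbb Cz_1.$$
By (10), the map $Y\mapsto(Y|_{V_1},Y|_{V_2})$ has rank at most one on $\mathcal L$.

*(iv) The inclusion $V_1^\perp\circ V_2^\perp\subseteq\mathcal L$.* For every admissible $G_0$, the spaces $\pi K_1$ and $\pi K_2$ are distinct hyperplanes. We have
$$4\mu\,x^TYy=(y+\mu x)^TY(y+\mu x)-(y-\mu x)^TY(y-\mu x),$$
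so the quadratic form $Y$ from (7) vanishes on both. Thus $Y=w_1\circ w_2$, where $w_i$ spans $G_0\cap\hat K_i^\perp$.

The triples $(w_1,w_2,G_0)$ with independent $w_i\in G_0\cap\hat K_i^\perp$ form an irreducible variety. The pairs $(w_1,w_2)$ that come from admissible $G_0$ are therefore dense in $\hat K_1^\perp\times\hat K_2^\perp$. Hence
$$(V_1+\mathbb Cz_2)^\perp\circ(V_2+\mathbb Cz_1)^\perp\subseteq\mathcal L.$$
The space $V_1+\mathbb Cz_2$ varies with $z_2$, since otherwise it would contain $V_2$ and coincide with $\hat K_2$. So the first factors span $V_1^\perp$. Likewise, the second factors span $V_2^\perp$. As $z_1$ and $z_2$ vary independently, we obtain $V_1^\perp\circ V_2^\perp\subseteq\mathcal L$. Together with (iii), this is (C′) for the subspaces $V_1^\perp$ and $V_2^\perp$. □

## 6 The Classification

The preceding results combine to give our main theorem.

**Theorem 6.1** *A pair $(\mathcal L,\mathcal N)$ with $\mathcal L\neq0$ and $\mathcal N\ne0$ is tight if and only if it is standard. In particular, for linearly independent real matrices $A_1,\dots,A_m$ with $0<m<t(n)$, the following statements are equivalent:*

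*(a) The KSS-, AHO-, and KN-conditions coincide at every solution, for all $(b,C)$.*

*(b) The rank of the optimal $X$ is the same for almost all $(b,C)$ for which (1) is solvable.*

*(c) There are positive integers $p,q$ with $p+q=n$ such that (A), (B), or (C) holds, possibly after exchanging $(\mathcal L,p)$ with $(\mathcal N,q)$.*

*The rank in (b) is the integer $p$ in (c).*

**Proof.** Standard pairs are tight by Theorem 3.4. Conversely, let the pair be tight. By symmetry, we may assume that $\rho\le\tau$. The pair is then standard by Proposition 4.3 if $\rho=1$, by Lemma 5.1 or Proposition 5.2 if $\rho=2$, and by Proposition 4.5 if $\rho\ge3$. The remaining statements follow from Theorem 3.2. □

The case $p=2$ has the following algebraic consequence.

**Corollary 6.2** *Let $f_1,\dots,f_m$ be linearly independent complex quadratic forms in any number of variables, where $m\le5$. They are algebraically dependent if and only if one of the following holds:*

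*(a) For some $k$, their span contains $k+1$ linearly independent forms that are polynomials in the same $k$ linear forms.*

*(b) There is a two-dimensional space of linear forms, each nonzero member of which divides two linearly independent forms in the span.*

**Proof.** Let $\mathcal L$ be the span of the forms. By the Jacobian criterion, they are algebraically dependent if and only if $s(\mathcal L)\ge2$.

Condition (a) is clearly sufficient. Under (b), for every $x$ we can find a nonzero $w$ in the given space with $w^Tx=0$. We can then find a nonzero $\xi$ with $\xi^Tx=0$ and $w\circ\xi\in\mathcal L$. Hence $s(\mathcal L)\ge2$.

Conversely, let $s(\mathcal L)\ge2$. If $\mathcal N=0$, then $n=2$ and (a) holds. Otherwise, $m<t(3)$ and (2) give $s(\mathcal N)\ge n-2$. So the pair is tight with $p=2$, and Theorem 6.1 applies.

Types (A) and (A′) provide a subspace $W$ of some dimension $k$ with $\dim\mathcal L[W]>t(k)-t(k-1)=k$, which is (a). In type (C), put $k:=\dim(V_1^\perp+V_2^\perp)\in\{3,4\}$. The space $\mathcal S(V_1^\perp)+\mathcal S(V_2^\perp)$ has dimension $k+2$, and $\mathcal L$ contains a hyperplane of it. This gives (a) again.

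Type (B) gives (b), because $w\circ\xi\in\mathcal L$ for all $\xi\perp\mathcal Nw$. In types (B′) and (C′), the space $\mathcal L$ contains $W_1\circ W_2$ for two planes $W_1,W_2$, which also gives (b). □

## 7 Final Remarks

Nondegeneracy implies strict complementarity for all data precisely when the constraints fix the optimal rank almost everywhere, and Theorem 6.1 lists the ways in which this can happen. For any other constraints, the proof of Theorem 3.2 constructs AHO-nondegenerate solutions with every rank deficiency $n-\operatorname{rank}X-\operatorname{rank}S$ from $1$ to $n-s(\mathcal L)-s(\mathcal N)$.

Type (B) contains a rank condition that we have not reduced to normal forms. To see how general it is, let $\mathcal M\subseteq\mathbb R^{p\times q}$ be any subspace, and let $\mathcal N$ consist of all matrices
$$\begin{pmatrix}\theta I&M\\M^T&Z\end{pmatrix},\qquad\theta\in\mathbb R,\quad M\in\mathcal M,\quad Z\in\mathcal S^q.$$
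With $V$ spanned by the last $q$ coordinate vectors, (B) says that $\dim\mathcal M^Tw<q$ for all $w$. A finer description of this family would therefore include the general problem of describing linear spaces of matrices of bounded rank, cf. [17].

Our proof concerns a single real symmetric block. We do not know the corresponding classification for Hermitian matrices or for products of semidefinite cones.
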